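# Minimax Limits of Private Posterior Sampling in Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** One draw from a Gaussian process (GP) regression posterior can be differentially private without added noise. We determine when a posterior draw is also an optimal private estimator. Consider $\beta$-Hölder regression in dimension $d$, with $n$ private covariate–response pairs, a Gaussian likelihood and privacy budget $\varepsilon$. For $\beta<d$, a GP posterior draw conditioned to be bounded attains the minimax rate over all private mechanisms, up to constants. For $\beta>d$, no prior can match the optimal privacy cost. The privacy term of the risk is $(n\varepsilon)^{-2\beta/(\beta+d)}$ for general mechanisms. It is at least $(n\varepsilon)^{-3\beta/(2\beta+d)}$ for every prior, and has exact order $(n\varepsilon)^{-4\beta/(3\beta+d)}$ for the best log-concave prior. In a one-parameter model all three bounds are sharp, with exponents $2$, $3/2$ and $4/3$. Whatever the smoothness and the prior, a posterior draw cannot attain the non-private rate when $\varepsilon\ll n^{-1/3}$. The lower bounds rest on a compression principle: an accurate private posterior can be imitated using very few informative records.

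## 1 INTRODUCTION

A posterior draw is random, and its randomness may already hide any single training record. Maciazek (2026) made this precise for GP regression with private covariates and responses. That paper bounds the Rényi privacy loss of an entire sample path. It also shows that a growing ridge lets the privacy loss and the risk vanish together, although it gives no rate for the risk.

This leaves open whether posterior randomness is as good as a purpose-built differentially private (DP) mechanism. If it is worse, one would also like to know whether a different kernel, a hyperprior or a non-Gaussian prior would repair it. We answer both questions, and the answers change when the smoothness crosses the dimension.

**Threat Model and Main Contributions.** One whole function is drawn from the posterior and published. Both parts of every record are private. The prior and the noise variance in the likelihood are public. They may depend on $n,\varepsilon,\beta,d$, but not on the data.

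1. For $\beta<d$, posterior sampling is minimax optimal among all private mechanisms at every budget $1/n\le\varepsilon\le1$. The optimal release is a GP posterior draw that is redrawn in the asymptotically rare event that it leaves $[-2,2]$. For $\beta\le1$ no redrawing is needed (Theorems 3.1 and 3.2).
2. For $\beta>d$, we prove a polynomial gap between posterior sampling and general mechanisms. It holds for **every prior**, including hierarchical GPs, deep GPs and Bayesian neural networks. For log-concave priors we find the exact rate (Theorem 3.1).
3. We derive the budgets at which privacy is free, and a barrier at $n^{-1/3}$ that no prior crosses. In a one-parameter model, a prior that is not log-concave reaches this barrier and beats every log-concave prior (Section 4).

**Prior Work.** The privacy of posterior sampling was studied by Dimitrakakis et al. (2017), Wang et al. (2015), Geumlek et al. (2017) and Zhou and Liu (2026). Foulds et al. (2016) showed that tempering a posterior for privacy reduces its asymptotic relative efficiency. Their result concerns a given sampler, whereas our lower bounds hold after optimising the prior and the temperature.

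Minami et al. (2016) and Gopi et al. (2022) proved privacy for strongly log-concave Gibbs distributions. The latter also obtained optimal rates for Lipschitz convex optimisation. The privacy of our conditioned GP is a direct application of their theorem. Wang (2018) improves posterior sampling in linear regression by tuning it with privately released statistics, which falls outside the class studied here.

For one-dimensional uniform designs, the private minimax rate over all mechanisms is known up to logarithms (Cai et al., 2023, 2024). We rederive this benchmark in our model and claim no novelty for it. Lemma A.4 uses the fingerprinting and score-attack method (Bun et al., 2017; Cai et al., 2023). Lemma A.3 uses the identity behind Aminian et al. (2021). The relative-entropy potential in our compression argument is in the spirit of Hardt and Rothblum (2010). To our knowledge, the compression result, the bounds over all priors and the transition at $\beta=d$ are new.

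## 2 PROBLEM SETUP

A dataset $D=(z_1,\dots,z_n)$ consists of records $z_i=(x_i,y_i)\in[0,1]^d\times[-1,1]$. Neighbouring datasets differ by replacing one record. Write $\ell_z(f)=(f(x)-y)^2/2$.

A *prior* $\pi$ is the law of a jointly measurable real random field on $[0,1]^d$. It is *log-concave* if all its finite-dimensional marginals are log-concave. Every GP prior is log-concave. Given a noise precision $w>0$, the *posterior sampler* releases one draw from
$$\Pi_D(df)\propto\exp\Big(-w\sum_{i=1}^n\ell_{z_i}(f)\Big)\pi(df).$$
We write $\mathbb E_D$ for expectation under $\Pi_D$. The mechanism of Maciazek (2026), with scale $\sigma$ and ridge $r^2$, is the case $\pi=\mathcal{GP}(0,\sigma^2k)$ and $w=1/(\sigma^2r^2)$.

Throughout, $1/n\le\varepsilon\le1$. We call a mechanism *$\varepsilon$-private* if the order-2 Rényi divergence between its outputs on any two neighbours is at most $\varepsilon^2$ (Mironov, 2017). This is implied by $\varepsilon$-Gaussian DP, or $\varepsilon$-GDP (Dong et al., 2022).

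All our lower bounds also hold under $(\varepsilon,\delta)$-DP with $\delta\le c_0\varepsilon/n$, for a small constant $c_0$. The upper bounds in Theorem 3.1 hold under $\varepsilon$-GDP. They therefore transfer to $(\varepsilon,\delta)$-DP at the usual cost of a factor $\sqrt{\log(1/\delta)}$ in the budget.

The model $\mathcal P_\beta$ contains all laws of a record such that $x$ has a density $q$ with values in $[1/2,2]$, and $f_*(x)=\mathbb E[y\mid x]$ has $\beta$-Hölder norm at most one. The Hölder norm involves derivatives up to order $\lceil\beta\rceil-1$. The *risk* of a mechanism with output $f$ is
$$\sup_{P\in\mathcal P_\beta}\mathbb E\|f-f_*\|^2,\qquad D\sim P^{\otimes n},$$
where $\|\cdot\|$ is the $L^2([0,1]^d)$ norm. Implicit constants depend only on $\beta$ and $d$.

## 3 MINIMAX BOUNDS FOR POSTERIOR SAMPLING

**Definition 3.1.** Let $\mathcal R_{\rm all}$ be the infimum of the risk over all $\varepsilon$-private mechanisms. Let $\mathcal R_{\rm post}$ be the infimum over $\varepsilon$-private posterior samplers $(\pi,w)$, and $\mathcal R_{\rm lc}$ the infimum over those with log-concave $\pi$. Thus $\mathcal R_{\rm all}\le\mathcal R_{\rm post}\le\mathcal R_{\rm lc}$.

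Suppose that a private posterior sampler has small risk $R^2$. We constrain its precision from both sides.

**Bounding $w$ from below.** A draw cannot be accurate unless the likelihood is sharp enough. For every prior, Lemma A.4 gives $nw\gtrsim R^{-2-d/\beta}$.

**Bounding $w$ from above.** Privacy lets one record move the posterior by only $O(\varepsilon^2/w)$. Moving it between two well-separated functions therefore takes at least of order $w/\varepsilon^2$ replacements. Replacing all $n$ records suffices, which gives the weak bound $nw\lesssim(n\varepsilon)^2$.

Proposition 1 shows that far fewer records suffice. One can reproduce the accuracy of the posterior with $O(n(R+\varepsilon/w))$ records labelled $\pm1$, while all other records sit at one location. For a log-concave prior, $O(nR)$ such records suffice. This gives
$$nw\lesssim(n\varepsilon)^2R+(n\varepsilon)^{3/2}\quad\text{for every prior},\tag{1}$$
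$$nw\lesssim(n\varepsilon)^2R+n\varepsilon\quad\text{for log-concave priors}.\tag{2}$$
The argument moves covariates, so it makes essential use of their privacy.

**Main Minimax Bound.** Combining these constraints with a matching construction gives our main result.

**Theorem 3.1.** *For every $\beta>0$ and $d\ge1$,*
$$\mathcal R_{\rm all}\asymp n^{-\frac{2\beta}{2\beta+d}}+(n\varepsilon)^{-\frac{2\beta}{\beta+d}}.$$

*(i) If $\beta<d$, then $\mathcal R_{\rm lc}\asymp\mathcal R_{\rm post}\asymp\mathcal R_{\rm all}$.*

*(ii) If $\beta=d$, then $\mathcal R_{\rm lc}\lesssim n^{-2/3}+\log(en\varepsilon)/(n\varepsilon)$, which matches $\mathcal R_{\rm all}$ up to the logarithm.*

*(iii) If $\beta>d$, then*
$$\mathcal R_{\rm post}\gtrsim n^{-\frac{2\beta}{2\beta+d}}+(n\varepsilon)^{-\frac{3\beta}{2\beta+d}},\qquad \mathcal R_{\rm lc}\asymp n^{-\frac{2\beta}{2\beta+d}}+(n\varepsilon)^{-\frac{4\beta}{3\beta+d}}.$$

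The three privacy exponents all equal one at $\beta=d$. For $\beta>d$ they satisfy
$$\frac{2\beta}{\beta+d}>\frac{3\beta}{2\beta+d}>\frac{4\beta}{3\beta+d}.$$

The upper bounds require little change to ordinary GP regression.

**Theorem 3.2.** *There are an explicit finite-rank GP prior and a precision $w$ with the following properties.*

*(a) Draw from the exact GP posterior until $\|f\|_\infty\le2$, and release only that draw. This is a posterior sampler with a log-concave prior. It is $\varepsilon$-GDP and attains the upper bounds on $\mathcal R_{\rm lc}$ in Theorem 3.1.*

*(b) As $n\varepsilon\to\infty$, the first draw is accepted with probability tending to one, uniformly over $\mathcal P_\beta$.*

*(c) If $\beta\le1$ and $n\varepsilon$ exceeds a constant, the unconditioned GP posterior draw is itself $\varepsilon$-private and attains the same bounds.*

The kernel has eigenvalues proportional to $2^{-j(\beta+d)/2}$ at spatial scale $2^{-j}$. This choice balances shrinkage bias against the pointwise prior variance, which controls privacy. We prove the lower bounds in Appendix A and the upper bounds in Appendix B.

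## 4 PRIVACY VS. UTILITY

The difference between the two lower bounds in Theorem 3.1(iii) reflects a real effect of log-concavity. Let $G$ be the half of the cube where the first coordinate is at least $1/2$. The *one-parameter model* replaces the Hölder condition by $f_*=\theta\mathbf 1_G$ with $|\theta|\le1$.

**Theorem 4.1.** *In the one-parameter model,*
$$\mathcal R_{\rm all}\asymp\frac1n+\frac1{(n\varepsilon)^{2}},\qquad \mathcal R_{\rm post}\asymp\frac1n+\frac1{(n\varepsilon)^{3/2}},\qquad \mathcal R_{\rm lc}\asymp\frac1n+\frac1{(n\varepsilon)^{4/3}}.$$

The optimal prior, given in Appendix C, directs its shrinkage bias out of the model. A narrow gap in its support then rounds that bias to zero.

**Privacy for free as $n\to\infty$.** Say that privacy is *free* for a class of mechanisms if its minimax risk has the non-private order. Comparing the two terms in each rate gives the following.

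**Corollary 1.** *The smallest budgets at which privacy is free have these orders.*

| Model | Any mechanism | Any prior | Log-concave prior |
|---|---|---|---|
| $\beta<d$ | $n^{-\beta/(2\beta+d)}$ | $n^{-\beta/(2\beta+d)}$ | $n^{-\beta/(2\beta+d)}$ |
| $\beta=d$ | $n^{-1/3}$ | $n^{-1/3}$, up to $\log n$ | $n^{-1/3}$, up to $\log n$ |
| $\beta>d$ | $n^{-\beta/(2\beta+d)}$ | at least $n^{-1/3}$ | $n^{-(\beta+d)/(4\beta+2d)}$ |
| One parameter | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/4}$ |

Once $\varepsilon$ exceeds a large enough multiple of the last column, including the logarithm when $\beta=d$, no tempering is required. Lemmas B.1 and B.2 then allow $w$ to be any prescribed constant.

## 5 DISCUSSION AND LIMITATIONS

Three rate questions remain open. For $\beta>d$ we locate $\mathcal R_{\rm post}$ only between the two bounds in Theorem 3.1(iii). At $\beta=d$ a logarithmic gap remains. For $\beta>1$ we do not determine whether the conditioning can be dropped.

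The lower bounds concern the draw itself, under a Gaussian likelihood with fixed variance. They do not cover post-processing or privately tuned priors. They use the fact that the model allows every bounded noise law, including zero noise. Our optimal prior depends on $\beta$. The number of rejected draws must stay secret, and it can be large on atypical datasets.

**Conclusions.** Posterior randomness is a rate-optimal source of privacy for regression functions with smoothness below the dimension. Above that threshold, protecting the covariates imposes an additional polynomial cost at small budgets, and no choice of prior removes it.

# Supplementary Materials

## A PROOF OF THE LOWER BOUNDS

In this appendix, *private* means either $\varepsilon$-private or $(\varepsilon,\delta)$-DP with $\delta\le c_0\varepsilon/n$. Put $\delta'=0$ in the first case and $\delta'=4\delta/\varepsilon$ in the second. We take $c_0\le1/320$, so that $4n\delta'\le1/20$. To treat both models together, let $p=d/\beta$ in the Hölder model and $p=0$ in the one-parameter model.

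### A.1 Stability and precision

**Lemma A.1 (Likelihood ratios).** *For a private posterior sampler and neighbours $S,S'$, let $L=\log(d\Pi_{S'}/d\Pi_S)$. There is an event $A$ such that*
$$\Pi_S(A^c)\le\delta',\qquad \mathbb E_S[L^2\mathbf 1_A]\le4\varepsilon^2,\qquad\mathbb E_S[(e^L-1)^2\mathbf 1_A]\le49\varepsilon^2 .$$

*Proof.* In the Rényi case take $A$ to be the whole space. Both $\mathbb E_S(e^L-1)^2$ and $\mathbb E_S(e^L+e^{-L}-2)$ are $\chi^2$-divergences between neighbouring outputs. Each is therefore at most $e^{\varepsilon^2}-1\le2\varepsilon^2$. Also $L^2\le e^L+e^{-L}-2$.

In the other case take $A=\{|L|\le2\varepsilon\}$, on which both moment bounds are immediate. Privacy gives
$$\Pi_{S'}(L>2\varepsilon)\le e^{\varepsilon}\Pi_S(L>2\varepsilon)+\delta\le e^{-\varepsilon}\Pi_{S'}(L>2\varepsilon)+\delta .$$
Hence $\{L>2\varepsilon\}$ has probability at most $2\delta/\varepsilon$ under both laws. The event $\{L<-2\varepsilon\}$ is symmetric. ∎

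**Lemma A.2 (Effect of one record).** *Let $\chi:\mathbb R\to[-1,1]$ be 1-Lipschitz. For a private posterior sampler, all neighbours $S,S'$ and all $x$,*
$$|\mathbb E_{S'}\chi(f(x))-\mathbb E_S\chi(f(x))|\lesssim\varepsilon^2/w+\delta'.$$

*Proof.* Replace the first record of $S$ by $(x,\pm1)$, and let $L_\pm$ be the resulting log-likelihood ratios against $\Pi_S$. Then $L_+-L_-=2w(f(x)-c)$ for a constant $c$. Thus $Y=\chi(f(x))-\chi(c)$ satisfies
$$|Y|\le\min\{2,\ |L_+-L_-|/(2w)\}.$$
Let $A$ be the intersection of the events of Lemma A.1 for $L,L_+,L_-$. By Cauchy–Schwarz, $|\mathbb E_S[Y(e^L-1)\mathbf 1_A]|\lesssim\varepsilon^2/w$. The complement contributes $O(\delta')$, since $\Pi_S(A^c)\le3\delta'$ and, by privacy, $\Pi_{S'}(A^c)\le9\delta'$. ∎

**Lemma A.3 (Training error).** *Suppose a posterior sampler has risk at most $R^2$. For uniform covariates and responses $y_i=f_*(x_i)$, with $f_*$ in the model, we have $\mathbb E\,\mathbb E_D(f(x_i)-y_i)^2\le R^2$.*

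*Proof.* Let $D'$ replace $z_i$ by an independent copy $z'$. The two Kullback–Leibler divergences between $\Pi_D$ and $\Pi_{D'}$ sum to $w(\mathbb E_{D'}-\mathbb E_D)(\ell_{z_i}-\ell_{z'})\ge0$. Hence
$$\mathbb E_D\ell_{z_i}+\mathbb E_{D'}\ell_{z'}\le\mathbb E_{D'}\ell_{z_i}+\mathbb E_D\ell_{z'}.$$
The two terms on the left have equal expectations. Each term on the right has expectation at most $R^2/2$. ∎

**Lemma A.4 (Fingerprinting).** *Suppose a private mechanism has risk at most $R^2$, where $R>0$ is below a small constant. Then $nR^{2+p}\gtrsim1$ and $n\varepsilon R^{1+p}\gtrsim1$. If it is a posterior sampler, then also*
$$nwR^{2+p}\gtrsim1.\tag{3}$$

*Proof.* We use uniform covariates and functions $f_\theta=a\sum_{k=1}^N\theta_k\psi_k$, with $\theta\in[-1,1]^N$ and $a\le1/2$. The $\psi_k$ take values in $[0,1]$, have disjoint supports of volume at most $1/N$, and satisfy $\|\psi_k\|^2\ge c_1/N$.

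In the Hölder model, take rescaled smooth bumps on a grid of $N=M^d$ cubes and $a=cM^{-\beta}$. In the one-parameter model, take $N=1$ and $\psi_1=\mathbf 1_G$. In both cases we can arrange that every $f_\theta$ lies in the model and that
$$R^2\le c_1a^2/12,\qquad a\asymp R,\qquad N\asymp R^{-p}.$$

Draw $\theta$ uniformly. Let $\hat\theta_k$ be $\langle f,\psi_k\rangle/(a\|\psi_k\|^2)$ clipped to $[-1,1]$. Bessel's inequality gives $\mathbb E|\hat\theta-\theta|^2\le N/12$. Since $\mathbb E|\theta|^2=N/3$, it follows that $\mathbb E\langle\theta,\hat\theta\rangle\ge N/6$. Let $X$ denote the covariates. Integration by parts in each $\theta_k$ yields
$$\frac N3\le\mathbb E\sum_k(1-\theta_k^2)\,\partial_{\theta_k}\mathbb E[\hat\theta_k\mid\theta,X].\tag{4}$$

First take responses in $\{\pm1\}$ with mean $f_\theta(x)$. The scores $\omega_k(z)=ay\psi_k(x)/(1+yf_\theta(x))$ are centred. They satisfy $\sum_k|\omega_k|\le2a$ and $\mathbb E\omega_k^2\le4a^2/N$. The right side of (4) equals
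$$\sum_{i=1}^n\mathbb E\sum_k(1-\theta_k^2)\hat\theta_k\omega_k(z_i).$$
Applying Cauchy–Schwarz for each $k$ bounds this by $2a\sqrt{nN}$, which proves the first claim.

The $i$th summand has mean zero if the mechanism is run with $z_i$ replaced by an independent copy. Neighbouring outputs are within total variation distance $3\varepsilon$, so each summand is at most $12a\varepsilon$. This proves the second claim.

For a posterior sampler, take $y_i=f_\theta(x_i)$ instead. Differentiating the posterior gives
$$\partial_{\theta_k}\mathbb E_D\hat\theta_k=wa\sum_i\psi_k(x_i)\operatorname{Cov}_{\Pi_D}\big(\hat\theta_k,f(x_i)\big).$$
Each covariance is at most $(\mathbb E_D(f(x_i)-y_i)^2)^{1/2}$ in absolute value. Lemma A.3 and (4) now give $N/3\le nwaR$, which is (3). ∎

### A.2 Compressing a private posterior

**Proposition 1 (Compression).** *Consider a private posterior sampler, a dataset $D$ with $|y_j|\le1/2$ for all $j$, and a record $z_0=(x_0,0)$. Put*
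$$U(f)^2=\frac1n\sum_{j=1}^n(f(x_j)-y_j)^2 .$$
*Suppose that $\rho>0$ satisfies*
$$\mathbb E_DU^2\le\rho^2,\qquad\mathbb E_Df(x_0)^2\le\rho^2,\qquad nw\rho^2\ge1,\qquad\tau:=\rho+\frac{200\varepsilon}w\le\frac1{100}.$$
*Then there is a dataset $S$ of size $n$ with $\Pi_S(U\le30\tau)\ge3/4$, in which at most $910\,n\tau$ records differ from $z_0$. For a log-concave prior, at most $130\,n\rho$ records differ from $z_0$.*

*Proof.* **Step 1: choice of $S$.** Consider the finitely many datasets of size $n$ whose records belong to $\{z_0\}\cup\{(x_j,\pm1):j\le n\}$. Let $s(S)$ count the records different from $z_0$. Choose $S=(\zeta_1,\dots,\zeta_n)$ to minimise
$$\mathrm{KL}(\Pi_D\|\Pi_S)+w\tau s(S).$$
This objective is finite by the moment assumptions. Write $s=s(S)$ and $e_z(f)=\ell_z(f)-\mathbb E_D\ell_z$.

Suppose a competing dataset $S'$ replaces a record $z$ of $S$ by $z'$, and let $L=\log(d\Pi_{S'}/d\Pi_S)$. The KL term changes by $-\mathbb E_DL$. Minimality therefore gives $\mathbb E_DL\le w\tau(s(S')-s)$. Since $L-\mathbb E_DL=w(e_z-e_{z'})$, every $f$ satisfies
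$$e_{z'}\le e_z+\tau\,(s(S')-s)+|L|/w .$$

For each $j$, apply this to the four replacements
$$\zeta_1\to(x_j,1),\qquad\zeta_1\to(x_j,-1),\qquad\zeta_j\to\zeta_1,\qquad\zeta_j\to z_0.$$
Let $\eta_j(f)$ be the largest of the four values of $|L|/w$. Then
$$e_{(x_j,\pm1)}\le e_{\zeta_1}+\tau+\eta_j,\qquad e_{\zeta_1}\le e_{\zeta_j}+\tau+\eta_j,\tag{5}$$
$$e_{\zeta_j}\ge e_{z_0}+\tau-\eta_j\quad\text{whenever }\zeta_j\ne z_0.\tag{6}$$

**Step 2: a typical draw from $\Pi_S$.** For a general prior put $H=1$. For a log-concave prior put
$$H=\exp\big(nw(U-2\rho)_+^2/2\big).$$
We claim that $\mathbb E_DH\le2$. In the log-concave case, the residual vector $(f(x_j)-y_j)_j$ has a $w$-strongly log-concave law under $\Pi_D$, on its affine support. Under such a law, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-wt^2/2}$ (Ledoux, 2001). Thus $\Pi_D(U>\rho+t)\le e^{-nwt^2/2}$, and
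$$\mathbb E_DH\le1+\int_0^\infty nwt\,e^{nwt^2/2-nw(t+\rho)^2/2}\,dt\le1+\frac1{nw\rho^2}\le2 .$$

Let $A$ be the intersection of the events of Lemma A.1 for the $4n$ replacements. Then $\Pi_S(A^c)\le1/20$ and
$$\mathbb E_S[\eta_j^2\mathbf 1_A]\le16\varepsilon^2/w^2\le(\tau/50)^2.$$
By Markov's inequality, the conditions
$$\frac1n\sum_j\eta_j^2\le\tau^2,\qquad\sum_{j:\zeta_j\ne z_0}\eta_j\le\frac{s\tau}2,\qquad H\frac{d\Pi_D}{d\Pi_S}\le40\tag{7}$$
hold together with $\Pi_S$-probability at least $1-\frac1{20}-\frac1{2500}-\frac1{25}-\frac1{20}>\frac34$. Fix any $f$ satisfying (7). The rest of the proof is deterministic.

We have
$$\log\frac{d\Pi_D}{d\Pi_S}=\mathrm{KL}(\Pi_D\|\Pi_S)+w\sum_j(e_{\zeta_j}-e_{z_j}).$$
The KL term is nonnegative, $\sum_je_{z_j}\le nU^2/2$, and $\log40\le4nw\rho^2$. Therefore
$$\frac1n\sum_je_{\zeta_j}\le\frac{U^2}2-\frac{\log H}{nw}+4\rho^2.\tag{8}$$

**Step 3: this draw is accurate.** Average the second inequality in (5) over $j$. Using (7), (8), $H\ge1$ and $4\rho^2\le\tau$, we get $e_{\zeta_1}\le U^2/2+3\tau$.

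Put
$$u_j=f(x_j)-y_j,\qquad v_j=u_j-\mathbb E_Du_j,\qquad\rho_j^2=\mathbb E_Du_j^2,$$
so that $n^{-1}\sum_j\rho_j^2\le\rho^2$. Expanding the square gives
$$e_{(x_j,y)}=\tfrac12(u_j^2-\rho_j^2)+(y_j-y)v_j.$$
Since $|y_j|\le1/2$, one of $y=\pm1$ makes the last term at least $|v_j|/2$. The first inequality in (5) then gives
$$u_j^2-\rho_j^2+|v_j|\le U^2+8\tau+2\eta_j.\tag{9}$$
On averaging over $j$, the terms $U^2$ cancel, leaving $n^{-1}\sum_j|v_j|\le11\tau$.

We next bound the squares $v_j^2$. If $u_j^2\le\rho_j^2$, then $v_j^2\le4\rho_j^2$. Otherwise (9) gives $|v_j|\le U^2+8\tau+2\eta_j$. Multiplying by $|v_j|$ and using $2\eta_j|v_j|\le v_j^2/2+2\eta_j^2$ yields
$$v_j^2\le2|v_j|(U^2+8\tau)+4\eta_j^2.$$
The two cases together give $n^{-1}\sum_jv_j^2\le22\tau U^2+184\tau^2$. Since $u_j^2\le2v_j^2+2\rho_j^2$, we obtain
$$U^2\le44\tau U^2+370\tau^2.$$
As $\tau\le1/100$, this implies $U\le30\tau$.

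**Step 4: $S$ has few informative records.** By (6), (7) and $e_{z_0}\ge-\rho^2/2$,
$$\frac1n\sum_je_{\zeta_j}\ge-\frac{\rho^2}2+\frac{s\tau}{2n}.$$
Comparing with (8) gives
$$\frac{s\tau}{2n}\le\frac{U^2}2-\frac{\log H}{nw}+5\rho^2.$$
For a general prior the right side is at most $455\tau^2$. For a log-concave prior, $U^2-(U-2\rho)_+^2\le4\rho U$, so the right side is at most $2\rho U+5\rho^2\le65\rho\tau$. These are the stated bounds on $s$. ∎

### A.3 Completing the lower bounds

**Proposition 2 (Upper bound on the precision).** *A private posterior sampler with risk at most $R^2$, where $R>0$ is below a small constant, satisfies (1). If its prior is log-concave, it satisfies (2).*

*Proof.* Both models contain functions $\pm\varphi$ with $|\varphi|\le1/2$ and the following properties. The function $\varphi$ vanishes on a set $G_0$ and equals a constant $b>0$ on a set $G_1$. Both sets have volume at least $1/3$, and $b$ depends only on the model.

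Draw $x_1,\dots,x_n$ uniformly from the cube, and independently draw $x_0$ uniformly from $G_0$. Let $D^\pm$ have responses $\pm\varphi(x_j)$, and let $U_\pm$ be the corresponding empirical errors. By Lemma A.3,
$$\mathbb E\sum_\pm\mathbb E_{D^\pm}\big[U_\pm^2+f(x_0)^2\big]\le8R^2.$$
The sum exceeds $49R^2$ with probability at most $8/49<1/5$. At least $n/6$ covariates lie in $G_1$ with probability at least $1/5$. We may therefore fix a realisation in which the sum is at most $49R^2$ and at least $n/6$ covariates lie in $G_1$.

By (3), we can choose a constant $C\ge7$ such that $\rho=CR$ satisfies $nw\rho^2\ge1$. Take $R$ small enough that $\rho\le b/480$. If $\tau=\rho+200\varepsilon/w$ exceeds $b/240$, then $w\lesssim\varepsilon$ and both conclusions hold.

Otherwise, apply Proposition 1 to $D^\pm$ with the same record $z_0$. This gives datasets $S^\pm$ with $s_\pm$ records different from $z_0$. Let $\chi$ be clipping to $[-b,b]$, and let $W(f)$ be the average of $\chi(f(x_j))$ over the covariates in $G_1$.

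Always $|W|\le b$, and $U_\pm\le30\tau$ implies $|W\mp b|\le\sqrt6\cdot30\tau\le75\tau$. Hence
$$\mathbb E_{S^+}W\ge b/4,\qquad\mathbb E_{S^-}W\le-b/4.$$
The datasets $S^+$ and $S^-$ differ in at most $\min\{n,s_++s_-\}$ positions. Applying Lemma A.2 to each replacement gives
$$b\lesssim(s_++s_-)\varepsilon^2/w+n\delta'.$$
For small $c_0$ the last term can be absorbed, so $w\lesssim(s_++s_-)\varepsilon^2$.

For a general prior this says $w\lesssim n\varepsilon^2R+n\varepsilon^3/w$. It follows that $w\lesssim n\varepsilon^2R+\sqrt{n\varepsilon^3}$, which is (1). For a log-concave prior it says $w\lesssim n\varepsilon^2R$, which gives (2). ∎

*Proof of the lower bounds in Theorems 3.1 and 4.1.* All claimed rates are $O(1)$, so we may assume that $R$ is small. Lemma A.4 gives, for every private mechanism,
$$R^2\gtrsim n^{-2/(2+p)}+(n\varepsilon)^{-2/(1+p)}.$$
For a posterior sampler, (1) and (3) give
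$$R^2\gtrsim\min\big\{(n\varepsilon)^{-4/(3+p)},\ (n\varepsilon)^{-3/(2+p)}\big\}.$$
When $p\le1$ the minimum is the second term. For a log-concave prior, (2) and (3) give
$$R^2\gtrsim\min\big\{(n\varepsilon)^{-4/(3+p)},\ (n\varepsilon)^{-2/(2+p)}\big\}=(n\varepsilon)^{-4/(3+p)}.$$
Substituting $p=d/\beta$ or $p=0$ completes the proof. ∎

## B PROOF OF THE UPPER BOUNDS

### B.1 Conditioned Gaussian priors

Let $V$ be an $N$-dimensional space of functions with the $L^2$ inner product. Let $\kappa_x\in V$ represent evaluation at $x$, and assume $\sup_x\|\kappa_x\|^2\lesssim N$. For a positive definite operator $K$ on $V$, put
$$\Lambda=\sup_x\langle\kappa_x,K\kappa_x\rangle.$$
Take the centred Gaussian prior with covariance $K/(nw)$, conditioned on the convex body $\mathcal C=\{f\in V:\|f\|_\infty\le2\}$. This prior is log-concave. Its posterior is the ordinary GP posterior conditioned on $\mathcal C$.

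**Lemma B.1 (Privacy).** *This sampler is $\varepsilon$-GDP whenever $w\le n\varepsilon^2/(36\Lambda)$.*

*Proof.* We use Theorem 4.1 of Gopi et al. (2022). It states that if two potentials on a convex set are 1-strongly convex and their difference is $\varepsilon$-Lipschitz, their Gibbs laws are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\varepsilon,1)$.

Choose coordinates in which the unconditioned prior is standard normal. Every posterior potential is then 1-strongly convex. Each evaluation $f(x)$ is $\sqrt{\Lambda/(nw)}$-Lipschitz, and $|f(x)-y|\le3$ on $\mathcal C$. Thus $w(\ell_z-\ell_{z'})$ has Lipschitz constant at most $6\sqrt{w\Lambda/n}\le\varepsilon$. ∎

**Lemma B.2 (Risk).** *For every $f_0\in\mathcal C$,*
$$\mathbb E\|f-f_*\|^2\lesssim\|f_0-f_*\|^2+\|K^{-1}f_0\|^2+\frac Nn+\frac N{nw}+Ne^{-cn/N}.$$

*Proof.* Put
$$T=\frac1n\sum_i\kappa_{x_i}\otimes\kappa_{x_i},\qquad g=\frac1n\sum_i(f_0(x_i)-y_i)\kappa_{x_i}+K^{-1}f_0.$$
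The average in $g$ has variance $O(N/n)$. Its mean is the projection of $(f_0-f_*)q$ onto $V$. Thus $\mathbb E\|g\|^2$ is bounded by a constant times the first three terms of the claim.

The matrix Chernoff inequality (Tropp, 2012) concerns independent positive semidefinite $N\times N$ matrices of norm at most $b$. If their sum has mean $\succeq\mu I$, the sum is $\succeq\mu I/2$ except with probability $Ne^{-\mu/(8b)}$. Here $\mathbb ET\succeq I/2$, so $T\succeq I/4$ except with probability $Ne^{-cn/N}$. On the exceptional event the squared error is at most 9.

The posterior has density proportional to $e^{-F}$ on $\mathcal C$, where
$$\nabla F(f)=nw\big[(T+K^{-1})(f-f_0)+g\big].$$
By convexity of $\mathcal C$, the field $(f-f_0)e^{-F}$ has nonnegative outward flux. The divergence theorem gives
$$\mathbb E_D\langle\nabla F(f),f-f_0\rangle\le N.\tag{10}$$
When $T\succeq I/4$, the quantity $m^2=\mathbb E_D\|f-f_0\|^2$ therefore satisfies $m^2/4\le N/(nw)+\|g\|m$. Hence $m^2\lesssim N/(nw)+\|g\|^2$. ∎

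### B.2 The kernel and the proof of Theorem 3.2

Let $V_j$ consist of the functions that are polynomials of degree at most $\lceil\beta\rceil-1$ on each dyadic cube of side $2^{-j}$. Let $P_j$ be the $L^2$ projection onto $V_j$, and put $Q_j=P_j-P_{j-1}$ with $P_{-1}=0$. Rescaling a single cube and applying Taylor's theorem give
$$\dim V_j\asymp2^{jd},\qquad P_j(x,x)\lesssim2^{jd},\qquad\|P_j\|_{\infty\to\infty}\lesssim1,\qquad\|f_*-P_jf_*\|_\infty\lesssim2^{-j\beta}.$$
In particular, $\|Q_jf_*\|_\infty\lesssim2^{-j\beta}$.

Take $V=V_J$ and $f_0=P_Jf_*$. For a large constant $\Gamma$, fixed in part (b), define
$$\Sigma_J=\sum_{j=0}^J2^{j(d-\beta)/2},\qquad\gamma_j=\Gamma\,2^{J\beta}\,\Sigma_J\,2^{-j(\beta+d)/2},\qquad K=\sum_{j=0}^J\gamma_jQ_j.$$
With constants independent of $\Gamma$, we have
$$\Lambda\lesssim\sum_j\gamma_j2^{jd}=\Gamma2^{J\beta}\Sigma_J^2,\qquad\|K^{-1}f_0\|_\infty\lesssim\sum_j\frac{2^{-j\beta}}{\gamma_j}=\frac{2^{-J\beta}}\Gamma .$$
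Since $\Sigma_J\ge2^{J(d-\beta)/2}$, we also have
$$\|K^{-1}\|_{\infty\to\infty}\lesssim\sum_j\gamma_j^{-1}\lesssim\Gamma^{-1}.\tag{11}$$
Set $w=n\varepsilon^2/(36\Lambda)$. Let $J\ge0$ be the largest integer satisfying
$$2^{J(2\beta+d)}\le n,\qquad2^{J(3\beta+d)}\Sigma_J^2\le(n\varepsilon)^2.\tag{12}$$
The value $J=0$ is admissible, and $J\to\infty$ as $n\varepsilon\to\infty$.

*Proof of (a).* Privacy is Lemma B.1. We show that the risk is $O(2^{-2J\beta})$. For bounded $J$ this is trivial, since the risk is at most 9. For larger $J$ we have $\|f_0\|_\infty\le3/2$, so Lemma B.2 applies. By (12), both $N/n$ and $N/(nw)=36N\Lambda/(n\varepsilon)^2$ are $O(2^{-2J\beta})$. The exponential term is $O(1/n)$ because $N\lesssim n^{d/(2\beta+d)}$.

Finally, $\Sigma_J^2$ has order $2^{J(d-\beta)}$, $(J+1)^2$ or $1$ according as $\beta<d$, $\beta=d$ or $\beta>d$. The failure of (12) at $J+1$ turns $2^{-2J\beta}$ into the three claimed rates. ∎

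*Proof of (b).* Work on the event $T\succeq I/4$, whose probability tends to one. The unconditioned posterior has mean $f_0-(T+K^{-1})^{-1}g$ and covariance $\preceq4I/(nw)$.

The operator $T$ acts separately on each cube. There the supremum norm and the normalised $L^2$ norm are equivalent, so $\|T^{-1}\|_{\infty\to\infty}\lesssim1$. For large $\Gamma$, (11) and a Neumann series give $\|(T+K^{-1})^{-1}\|_{\infty\to\infty}\lesssim1$.

In a bounded polynomial basis on each cube, the random coefficients of $g$ are averages of independent variables with size and variance $O(N)$. Bernstein's inequality and a union bound give
$$\|g\|_\infty=O_P\big(2^{-J\beta}+\sqrt{N\log n/n}\big).$$
A Gaussian union bound shows that the centred draw has supremum norm
$$O_P\big(\sqrt{N\log(2N)/(nw)}\big)=O_P\big(\sqrt{J+1}\,2^{-J\beta}\big).$$
Thus $\|f-f_0\|_\infty\to0$ in probability, uniformly over the model. Since $\|f_0\|_\infty\le3/2$, the claim follows. ∎

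*Proof of (c).* For $\beta\le1$, the space $V_J$ consists of piecewise constants. With $\gamma_{J+1}=0$ we have $K=\sum_j(\gamma_j-\gamma_{j+1})P_j$, and all these coefficients are positive. The prior is therefore a Gaussian random walk down the dyadic tree, read at its leaves.

The posterior means at the nodes uniquely minimise an expression of the form
$$\sum_vc_v\,(t_v-t_{{\rm parent}(v)})^2+w\sum_i(t_{{\rm leaf}(x_i)}-y_i)^2,\qquad c_v>0,$$
where the parent of the root has value zero. Clipping every $t_v$ to $[-1,1]$ increases no term. Hence the posterior mean satisfies $\|\mu_D\|_\infty\le1$ for every dataset of any size.

In the notation of Maciazek (2026), the prior has normalised kernel $k=K/\Lambda$, ridge $r^2=n/\Lambda$ and scale $\sigma=6\Lambda/(n\varepsilon)$. By (12), $\sigma\lesssim\Sigma_J2^{-J(\beta+d)/2}\to0$. We may therefore assume $\sigma\le1$, so that $t:=r^{-2}=\sigma\varepsilon/6\le\varepsilon/6$.

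Theorem 3.1 of that paper states, for $t<1$, that the order-2 divergence is at most
$$-\frac12\log\Big(1-\frac{2t^2}{1+t}\Big)+\frac{1+t}{1-t}\cdot\frac{\Delta^2}{\sigma^2}.$$
Here $\Delta$ is the supremum over neighbours of $\|\mu_D-\mu_{D'}\|$ in the reproducing kernel Hilbert space of $k_{D_-}$, the posterior kernel given their common records $D_-$. The one-point update is
$$\mu_D-\mu_{D_-}=\frac{y-\mu_{D_-}(x)}{r^2+k_{D_-}(x,x)}\,k_{D_-}(\cdot,x).$$
Its norm is at most $2/r^2$, so $\Delta/\sigma\le4/(r^2\sigma)=2\varepsilon/3$. The divergence is thus at most $\varepsilon^2/18+(7/5)(4/9)\varepsilon^2\le\varepsilon^2$.

The proof of Lemma B.2 still applies, with equality in (10). On its exceptional event the posterior mean squared error is at most $4+\sigma^2\le5$. ∎

### B.3 The benchmark over all mechanisms

We use standard perturbation of sufficient statistics (see Wang, 2018). On each cube of level $J$, let $b(x)$ be a polynomial basis that is orthonormal for normalised Lebesgue measure. Release the within-cube sums $\sum b(x_i)b(x_i)^\top$ and $\sum y_ib(x_i)$, adding Gaussian noise of standard deviation $C/\varepsilon$ to each entry. One replacement changes the whole array by $O(1)$ in Euclidean norm, so this is $\varepsilon$-GDP.

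Multiply by $2^{Jd}/n$ to obtain estimates $\hat T,\hat g$ on each cube. Their variances are $O(N/n+N^2/(n\varepsilon)^2)$, and their means $\bar T,\bar g$ satisfy $\bar T\succeq I/2$. The coefficients $c_*$ of $P_Jf_*$ obey $|c_*|\le1$ and $|\bar Tc_*-\bar g|\lesssim2^{-J\beta}$. If $\hat c$ minimises $|\hat Tc-\hat g|$ over $|c|\le1$, then
$$\tfrac12|\hat c-c_*|\le2|\hat Tc_*-\hat g|+2\|\hat T-\bar T\|.$$
The risk is therefore $O(2^{-2J\beta}+N/n+N^2/(n\varepsilon)^2)$. Optimising $J$ completes the proof of Theorem 3.1. ∎

## C THE ONE-PARAMETER MODEL

Appendix A proves the lower bounds in Theorem 4.1. The argument of Appendix B.3, with the single cell $G$, gives the upper bound on $\mathcal R_{\rm all}$.

For $\mathcal R_{\rm lc}$, apply Lemmas B.1 and B.2 with $V=\operatorname{span}\{\mathbf 1_G\}$, $f_0=f_*$, $K=\gamma I$ and $w=n\varepsilon^2/(36\Lambda)$. The risk is $O(n^{-1}+\gamma^{-2}+\gamma/(n\varepsilon)^2)$, and we take $\gamma=(n\varepsilon)^{2/3}$. It remains to bound $\mathcal R_{\rm post}$.

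**The prior.** For a small constant $c>0$, put
$$h=\frac{20}{\sqrt{cn\varepsilon}},\qquad w=\frac{c\varepsilon}h.$$
Then $h^{-2}=nwh/400$ and $nw\asymp(n\varepsilon)^{3/2}$. We may assume $h\le1$, since otherwise the point mass at zero attains the claimed rate.

Split $G$ into sets $G_\pm$ of volume $1/4$, and let $f=u\mathbf 1_{G_+}+v\mathbf 1_{G_-}$. On $[-2,2]^2$ define
$$\nu(du,dv)=\big[\mathbf 1\{|u-v|\ge h\}\,du+h\,\delta_v(du)\big]dv,\qquad\pi\propto e^{(u-v)/h^2}\nu .$$
The measure $\nu$ is symmetric in $u$ and $v$. Let $m_\pm$ and $\bar y_\pm$ be the counts and mean responses in $G_\pm$, with $\bar y_\pm=0$ for an empty set. The posterior is proportional to $e^{-F_+(u)-F_-(v)}\nu$, where
$$F_\pm(t)=\tfrac12wm_\pm(t-\bar y_\pm)^2\mp t/h^2.$$

**Privacy.** Let $t_\pm$ minimise $F_\pm$ on $[-2,2]$. For every dataset,
$$F_\pm(t)-F_\pm(t_\pm)\ge(t-t_\pm)^2/(12h^2).\tag{13}$$
If $wm_\pm\ge1/(6h^2)$, this follows from strong convexity. Otherwise $F_\pm$ is monotone with slope at least $1/(2h^2)$ in absolute value, and (13) follows from $|t-t_\pm|\le4$.

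Condition on $v$, and fix an integer $k\ge8$ with $t_++kh\le2$. The base measure of $u$ gives mass at least $2h$ to $[t_+,t_++4h]$, and at most $2h$ to any interval of length $h$. Convexity and (13) give
$$F_+(t_++kh)-F_+(t_++4h)\ge\tfrac12\big[F_+(t_++kh)-F_+(t_+)\big]\ge k^2/24.$$
Hence $u-t_+\in[kh,(k+1)h]$ has conditional probability at most $e^{-k^2/24}$. The same argument applies to the left tail and to $v$. Both $u-t_+$ and $v-t_-$ are therefore sub-Gaussian with scale $O(h)$.

The log-likelihood ratio $L=\log(d\Pi_{D'}/d\Pi_D)$ is $O(w)$-Lipschitz in $(u,v)$. So $L-\mathbb E_DL$ is sub-Gaussian with scale $O(wh)=O(c\varepsilon)$, with constants independent of $c$. Since $\mathbb E_DL\le0$, the order-2 divergence satisfies
$$\log\mathbb E_De^{2L}\le\log\mathbb E_De^{2(L-\mathbb E_DL)}\lesssim c^2\varepsilon^2.$$
Taking $c$ small makes the sampler $\varepsilon$-private.

**Risk.** Except with probability $O(1/n)$, both counts are at least $n/10$. On that event $\xi=|\bar y_+-\theta|+|\bar y_--\theta|$ has second moment $O(1/n)$, and $|t_\pm-\bar y_\pm|\le h/40$. By the tail bound above, the posterior mean squared error is $O(h^2+\xi^2)$. This is $O(\xi^2)$ when $\xi\ge h/20$.

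Suppose instead that $\xi<h/20$. At an off-diagonal point of the support, $t=|u-v|\ge h$ and $|u-\bar y_+|+|v-\bar y_-|\ge0.95\,t$. Therefore
$$F_+(u)+F_-(v)\ge\frac{nw}{20}\,(0.45\,t^2)-\frac{nwht}{400}\ge\frac{nwh^2}{50}.$$
The diagonal segment $\{u=v:\ |u-\bar y_+|\le h/20\}$ has $\nu$-mass $h^2/10$, and on it $F_++F_-\le nwh^2/200$. Since $nwh^2\asymp\sqrt{n\varepsilon}$,
$$\Pi_D(u\ne v)\le160\,h^{-2}e^{-3nwh^2/200}\lesssim(n\varepsilon)^{-3/2}.$$

On the diagonal the two linear terms cancel. There the posterior is a normal law truncated to $[-2,2]$. Its centre is the pooled mean response, which is within $\xi$ of $\theta$, and its precision is $w(m_++m_-)\ge nw/5$. The argument for (10) bounds its second moment about that centre by $5/(nw)$.

The total risk is $O(n^{-1}+(n\varepsilon)^{-3/2})$, which completes the proof of Theorem 4.1. ∎
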